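# Sharp Convergence Rates for Regularized Distribution Matching Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Distribution Matching Distillation (RDMD) trains a one-step translation model by adding a transport cost, with coefficient $\lambda$, to a diffusion-based matching loss. Its optimal generator is known to converge in probability to the optimal transport map as $\lambda\to0$. We determine the rate. Suppose that the loss gives weight of order $s^a$ to the noise levels below $s$. For $a<3/2$, which includes the uniform weighting, the $L^1$ error is of order exactly $\lambda$, except in a degenerate case where it vanishes. This holds for all distributions allowed by the original theorem. For a regular source on a convex set it holds for every compactly supported target. In dimension $d\ge2$, the worst-case exponent over such targets equals $1$ for $a\le3/2$ and $1/(2a-2)$ for $a>3/2$.

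## 1. Introduction

Diffusion models give diverse samples of high quality, at the price of many network evaluations per sample. Distillation replaces the sampler with a single network call. Distribution Matching Distillation (DMD) (Yin et al., 2024) does so by comparing the noised output distribution of a generator with the noised data distribution.

Unpaired image-to-image (I2I) translation also requires the output to resemble the input. For this purpose Rakitin, Shchekotov and Vetrov (2024) introduced RDMD, which adds $\lambda$ times the transport cost to the DMD loss. Their main theorem says that the optimal generator tends in probability to the optimal transport (OT) map as $\lambda\to0$. They name non-asymptotic bounds as an open direction. Their theorem also requires a target density on a convex set, which excludes multimodal supports and data on manifolds.

In this paper, we

1. prove matching upper and lower bounds of order $\lambda$ for weightings that put enough mass on small noise, with no smoothness assumption on the densities or the OT map;
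2. extend the convergence theorem to arbitrary compactly supported targets, with the same linear rate when the source is regular on a convex set;
3. locate the weighting at which the linear rate breaks down, and find the sharp worst-case exponent beyond it.

## 2. Background

### 2.1. Diffusion models

The variance-exploding forward process (Song et al., 2021) adds Gaussian noise of standard deviation $\sigma_t$ at time $t\in[0,T]$. We index distributions by the noise level: $q_s=\mathcal N(0,s^2I)$ and $\rho_s=\rho*q_s$.

### 2.2. Distribution Matching Distillation

Let $\nu$ be the target and $\omega_t$ a weighting function. Let $w$ be the image of the measure $\omega_t\,dt$ under $t\mapsto\sigma_t$. The DMD loss of an output distribution $\rho$ is

$$D(\rho)=\int_0^T\omega_t\,\mathrm{KL}(\rho_{\sigma_t}\|\nu_{\sigma_t})\,dt=\int \mathrm{KL}(\rho_s\|\nu_s)\,w(ds).$$

### 2.3. Unpaired I2I and optimal transport

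Let $\mu$ be the source distribution on $\mathbb R^d$. A generator $G$ has output distribution $G_\#\mu$ and cost $\mathcal C(G)=\int|x-G(x)|^2d\mu$. When $\mu$ has a density, a unique generator has the least cost among those with output $\rho$. It is called the Brenier map, and we denote its cost by $\mathrm{OT}(\rho)$. The Brenier map to $\nu$ is $G^*$.

## 3. Methodology

### 3.1. The objective and the order of the weighting

RDMD minimizes

$$\mathcal L^\lambda(G)=D(G_\#\mu)+\lambda\,\mathcal C(G).$$

We study its minimizer $G^\lambda$ over all measurable maps, and the error

$$\mathrm{Err}(\lambda)=\int|G^\lambda-G^*|\,d\mu .$$

Put $W(s)=w([0,s])$. We say that the weighting has **order $a>0$** if $W(s)\asymp s^a$ on $(0,1]$. For example, the schedule $\sigma_t=t$ (Karras et al., 2022), used by Rakitin et al., has order $1$ when $\omega_t$ is bounded away from zero and infinity.

### 3.2. Analysis of the method

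**Theorem 3.1.** *Let $\mu,\nu$ be compactly supported, and let $\mu$ have a bounded density. Suppose that at least one of them is concentrated on an open convex set where its density is bounded away from zero and infinity. If the weighting has order $a$, then for $0<\lambda\le1$ and every $\eta>0$,*

$$
\mathrm{Err}(\lambda)\le
\begin{cases}
C\lambda, & a<3/2,\\
C_\eta\,\lambda^{\frac1{2a-2}-\eta}, & 3/2\le a\le2,\\
C\lambda^{\frac1{2a-2}}, & a>2.
\end{cases}\tag{1}
$$

*Conversely, $\mathrm{Err}(\lambda)\ge c\lambda$ unless $G^*$ is a nearest-point projection onto $\operatorname{supp}\nu$. For $d\ge2$, the exponent $1/(2a-2)$ cannot be improved uniformly over targets.*

Appendix A contains the proof, together with a bound for arbitrary weightings. For any two distinct distributions allowed by Rakitin et al., and $a<3/2$, we obtain

$$c\lambda\le\mathrm{Err}(\lambda)\le C\lambda,\qquad \mu\big(|G^\lambda-G^*|>r\big)\le C\lambda/r .$$

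Informally, rearranging the target at a length scale $r$ costs $r^a$ in the DMD loss and saves at most $\lambda r$ in transport. The objective therefore resolves the target down to $r=\lambda^{1/(a-1)}$. Details of this size can move the OT map by $\sqrt r$, and $\sqrt r$ exceeds $\lambda$ exactly when $a>3/2$.

The usual argument for penalty methods compares $\mathcal L^\lambda(G^\lambda)$ with $\mathcal L^\lambda(G^*)$. For $a<2$ it gives only $\sqrt\lambda$ (Lemma A.7). The improvement rests on a monotonicity formula across noise levels and on a multiscale stability inequality for Brenier maps.

## 4. Related work

**Soft-constrained transport.** The closest result is Theorem 3.1 of Rakitin et al. (2024), whose proof adapts Liero et al. (2018). The abstract of a later conference version (ICML, 2026) also announces approximation of the OT map. We know of no earlier rate for this objective. Our preliminary bound follows the Bregman-distance argument of Burger and Osher (2004).

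**Stability of OT maps.** For Lipschitz OT maps, the duality gap controls the squared map error (Gigli, 2011, after Ambrosio; Li and Nochetto, 2021). Selitskiy and Millard (2026) give an estimate of this kind for neural solvers. Delalande and Mérigot (2023) treat arbitrary targets through the dual pairing that we also use. Mérigot (2026) controls the map error by the gap without regularity and obtains the sharp $L^2$ exponent $1/4$ with respect to the 1-Wasserstein distance. Extensions are due to Ford (2026), Ruan (2026) and Wang and Wang (2026). See also Letrouit (2026) for unstable examples, and OpenAI (2026) for the exponent $1/3$ in the 2-Wasserstein distance. Our Lemma A.5 is an elementary $L^1$ form of these gap estimates. Because of their Hölder loss, such estimates alone do not give a linear rate.

**Techniques.** We borrow the regions of Macbeath (1952), pointwise Sobolev inequalities in the style of Hajłasz (1996), and the posterior martingale of stochastic localization (Eldan, 2013). Deriving a monotonicity formula from a sharp Poincaré inequality is a classical device (Alt et al., 1984). The lower bound uses the two-point method (Tsybakov, 2009) with moment matching.

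## 5. Examples

### 5.1. Polynomial weightings

Let $\sigma_t=t$ and $\omega_t\asymp t^k$, so that $a=k+1$. For the uniform source on a cube in dimension $d\ge2$, the worst-case exponents for $k=0,1,2$ are $1$, $1/2$ and $1/4$. Reducing the weight of small noise thus has a quantifiable cost.

### 5.2. Discrete targets

Let $\mu$ be uniform on a cube, $\nu$ finitely supported and $a<3/2$. Suppose that $G^*$ is not a nearest-point projection. Both $G^\lambda$ and $G^*$ take values in the finite set $\operatorname{supp}\nu$ (Lemma A.6). Theorem 3.1 therefore gives $\|G^\lambda-G^*\|_{L^p(\mu)}\asymp\lambda^{1/p}$ for $1\le p<\infty$. In this generality, the linear rate holds in no $L^p$ with $p>1$.

## 6. Discussion and limitations

The worst-case bias of RDMD is governed by the weight of small noise, with a transition at order $3/2$. Our results concern exact minimizers and do not address training or score estimation. The constants depend on the dimension. For $3/2\le a\le2$ the upper bound loses an arbitrarily small power. For $a>3/2$ the matching lower bound uses discrete targets that depend on $\lambda$, so a fixed regular target may converge faster.

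## A. Theory

### A.1. Proof outline

Write $\rho^\lambda=G^\lambda_\#\mu$ and $s_k=2^{-k}$. Let $H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ be the Hellinger distance. Section A.4 proves existence and a first bound, which settles $a\ge2$. For $a<2$, Section A.5 proves

$$H(\rho^\lambda_s,\nu_s)\le C\lambda\,(1+s^{1-a})\log(e/s),\qquad0<s\le1.\tag{2}$$

Section A.6 proves, for all $n\ge0$ and $\eta\in(0,1)$,

$$\mathrm{Err}(\lambda)^2\le C_\eta\Big(s_n^{1-\eta}+\sum_{k=0}^ns_k^{1-\eta}H(\rho^\lambda_{s_k},\nu_{s_k})^2\Big).\tag{3}$$

Section A.7 gives the lower bounds, and Section A.8 combines the estimates.

### A.2. Assumptions and theorem statement

**Assumption A.1.** The distributions $\mu,\nu$ are supported in $\mathbb B=\{|x|\le R\}$, and $\mu$ has a bounded density. The measure $w$ is finite with bounded support, and $W(s)>0$ for all $s>0$.

**Assumption A.2.** At least one of $\mu,\nu$ is concentrated on an open convex set $\Omega$ on which its density is bounded away from zero and infinity.

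**Assumption A.3.** The weighting has order $a>0$.

The hypotheses of Rakitin et al. imply Assumptions A.1 and A.2. Define

$$\delta(\lambda)=\inf_{n\ge0}\big(s_n+\lambda\Sigma_n^2\big),\qquad \Sigma_n=\sum_{k=0}^n\frac{s_k}{\sqrt{W(s_k)}} .$$

Clearly $\delta(\lambda)\to0$ as $\lambda\to0$.

**Theorem A.4.** *Let Assumption A.1 hold and let $0<\lambda\le1$.*

1. *The minimizer $G^\lambda$ exists, is unique $\mu$-a.e., and satisfies $\mathrm{Err}(\lambda)\le C\sqrt{\delta(\lambda)}$.*
2. *Under Assumptions A.2 and A.3, the bounds (1) hold.*
3. *Unless $|x-G^*(x)|=\operatorname{dist}(x,\operatorname{supp}\nu)$ for $\mu$-a.e. $x$, we have $\mathrm{Err}(\lambda)\ge c\lambda$ with $c=c(\mu,\nu,w)>0$. In the exceptional case, $G^\lambda=G^*$ if the weighting has order $a\le2$.*
4. *Let $d\ge2$, let $\mu$ be uniform on $(-1,1)^d$, and let the weighting have order $a>1$. For every sufficiently small $\lambda$, some finitely supported target in $[-1,1]^d$ has $\mathrm{Err}(\lambda)\ge c(d,w)\,\lambda^{1/(2a-2)}$.*

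Constants in upper bounds depend only on $d,R,w,\Omega$, the assumed density bounds, and $\eta$ where it appears. In particular, they do not depend on $\nu$ when Assumption A.2 holds for $\mu$.

If Assumption A.2 holds for $\nu$, the exception in part 3 means $\mu=\nu$. Indeed, the projection sends the complement of $\bar\Omega$ into the $\nu$-null set $\partial\Omega$.

### A.3. Theoretical background

**Optimal transport** (Brenier, 1991; Villani, 2009). If $\rho$ has a finite second moment, the unique optimal plan from $\mu$ to $\rho$ is induced by $\nabla\varphi$. Here $\varphi$ is convex, $\varphi\in L^1(\mu)$, and its conjugate $\varphi^*$ lies in $L^1(\rho)$. The functional $\mathrm{OT}$ is convex, weakly lower semicontinuous, and weakly continuous on distributions supported in $\mathbb B$.

For $\rho$ supported in $\mathbb B$, Kantorovich duality lets us choose convex $R$-Lipschitz potentials on $\mathbb R^d$ with

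$$\varphi(x)=\max_{y\in\mathbb B}\big(x\cdot y-\psi(y)\big),\qquad\psi(y)=\max_{x\in\operatorname{supp}\mu}\big(x\cdot y-\varphi(x)\big).\tag{4}$$

The gap $\Gamma(x,y)=\varphi(x)+\psi(y)-x\cdot y$ is nonnegative if $x\in\operatorname{supp}\mu$ or $y\in\mathbb B$. It vanishes at $(x,\nabla\varphi(x))$ for $\mu$-a.e. $x$.

**Divergences.** KL is weakly lower semicontinuous, strictly convex in its first argument where finite, and at most the $\chi^2$ divergence. We use Pinsker's inequality and the Donsker–Varadhan inequality $\int F\,dp\le\mathrm{KL}(p\|p')+\log\int e^Fdp'$. By data processing, $\mathrm{KL}(\rho_s\|\nu_s)$ is nonincreasing in $s$. Hence

$$W(s)\,\mathrm{KL}(\rho_s\|\nu_s)\le D(\rho).\tag{5}$$

**Gaussian Poincaré inequality.** We have $\operatorname{Var}_{q_s}F\le s^2\int|\nabla F|^2dq_s$.

Below, $\varepsilon\sim\mathcal N(0,I)$ and $\Delta_hf(x)=f(x+h)+f(x-h)-2f(x)$. If $f$ is convex and $L$-Lipschitz, its second derivative along a line is a measure of mass at most $2L$. For a unit vector $e$ this gives

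$$\int_{\mathbb R}\Delta_{\tau e}f(x+te)\,dt\le2L\tau^2.\tag{6}$$

**Lemma A.5.** *Let $\varphi$ be convex and $L$-Lipschitz on $\mathbb R^d$. Suppose that for $\mu$-a.e. $x$ in a set $E$ and all $|h|\le h_0$,*

$$h\cdot G(x)\le\beta(x)+\varphi(x+h)-\varphi(x).\tag{7}$$

*Then $\int_E|G-\nabla\varphi|\,d\mu\le C_{L,h_0}(\bar\beta^{1/2}+\bar\beta)$, where $\bar\beta=\int_E\beta\,d\mu$.*

*Proof.* Convexity gives $h\cdot\nabla\varphi(x)\ge\varphi(x)-\varphi(x-h)$. So (7) for $\pm h$ implies, at each point of differentiability,

$$|h\cdot(G(x)-\nabla\varphi(x))|\le\beta(x)+\Delta_h\varphi(x).\tag{8}$$

Take $h=\tau e$ for each coordinate vector $e$. By (6) and the density bound, the integral in question is at most $C(\bar\beta/\tau+\tau)$. Optimize over $\tau\le h_0$. ∎

### A.4. Existence of the minimizer and a first bound

**Lemma A.6.** *The functional $D+\lambda\mathrm{OT}$ has a unique minimizer $\rho^\lambda$. The Brenier map to $\rho^\lambda$ is the unique minimizer of $\mathcal L^\lambda$. If the weighting has order $a\le2$, then $\operatorname{supp}\rho^\lambda\subset\operatorname{supp}\nu$.*

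*Proof.* The functional is finite at $\nu$, and it is lower semicontinuous by Fatou's lemma. Its sublevel sets have bounded second moments, so they are tight and a minimizer exists. Gaussian convolution is injective, so $D$ is strictly convex where finite, and the minimizer is unique. Moreover $\mathcal L^\lambda(G)\ge(D+\lambda\mathrm{OT})(G_\#\mu)$, and for finite values equality holds exactly for Brenier maps.

Suppose that $\rho^\lambda$ charges $\{\operatorname{dist}(\cdot,\operatorname{supp}\nu)>2r\}$ for some $r>0$. Put $A=\{\operatorname{dist}(\cdot,\operatorname{supp}\nu)>r\}$. For small $s$ we have $\rho^\lambda_s(A)\ge c$ and $\nu_s(A)\le e^{-c/s^2}$. Hence $\mathrm{KL}(\rho_s^\lambda\|\nu_s)\ge c'/s^2$.

For $a\le2$, the quantity $\int_{(0,s]}t^{-2}w(dt)\ge W(s)/s^2$ does not tend to zero with $s$, so it is infinite. This contradicts $D(\rho^\lambda)<\infty$. ∎

**Lemma A.7.** *We have $D(\rho^\lambda)\le C\lambda\delta(\lambda)$ and $\mathrm{Err}(\lambda)\le C\sqrt{\delta(\lambda)}$.*

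*Proof.* Write $G^*=\nabla\varphi$ with $\varphi$ as in (4). Put $\tilde\psi(y)=\max_{|x|\le R+1}(x\cdot y-\varphi(x))$, and add a constant to $\varphi$ so that $\tilde\psi(0)=0$. Define

$$\beta(x)=\varphi(x)+\tilde\psi(G^\lambda(x))-x\cdot G^\lambda(x),\qquad g(y)=|y|^2-2\tilde\psi(y).$$

Then (7) holds for $G^\lambda$ with $h_0=1$, and the corresponding gap for $G^*$ is zero. Expanding the squares gives

$$\mathcal C(G^\lambda)-\mathcal C(G^*)=2\bar\beta+\int g\,d(\rho^\lambda-\nu).$$

The function $\hat g=\min(g,\max_{\mathbb B}g)$ is bounded and Lipschitz, with constants depending only on $R$. It equals $g$ on $\mathbb B$. Thus $\mathcal L^\lambda(G^\lambda)\le\mathcal L^\lambda(G^*)$ yields

$$D(\rho^\lambda)+2\lambda\bar\beta\le\lambda\int\hat g\,d(\nu-\rho^\lambda).$$

Decompose

$$\hat g=(\hat g-\hat g*q_{s_n})+\sum_{k=1}^n(\hat g-\hat g*q_{\sqrt3s_k})*q_{s_k}+\hat g*q_1 .$$

Since $\|\hat g-\hat g*q_s\|_\infty\le Cs$, Pinsker's inequality and (5) give

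$$\int\hat g\,d(\nu-\rho^\lambda)\le Cs_n+C\Sigma_n\sqrt{D(\rho^\lambda)}.$$

By Young's inequality, $D(\rho^\lambda)/\lambda+\bar\beta\le C\delta(\lambda)$. Apply Lemma A.5, noting that $\delta(\lambda)\le C$. ∎

### A.5. The output distribution at small noise

In this section the weighting has order $a<2$. We first study the linearized optimality condition, with constants that do not depend on the point of linearization.

Let $Y$ take finitely many values in $\mathbb B$. Let $B_t$ be an independent Brownian motion and put $Z_t=Y+B_t$, so that $t$ now denotes a variance. For a function $f$ of $Y$, write $f_t=\mathbb E[f\mid Z_t]$. By the Markov property, $f_t=\mathbb E[f\mid Z_{t'},\,t'\ge t]$, so these are nested orthogonal projections.

Fix $\alpha\in(0,1]$ and put $V(t)=\alpha+W(\sqrt t)$. This is the distribution function of a finite measure $V(dt)$ on $[0,\infty)$, with an atom of mass $\alpha$ at zero.

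**Lemma A.8.** *Let $\mathbb Ef=0$ and $\Xi=\int f_t\,V(dt)$. Suppose that $\mathbb E[\Xi\mid Y]=g(Y)$, where $g$ is $4R$-Lipschitz. Then*

$$k(t):=\mathbb Ef_t^2\le C(1+t^{1-a})\log^2(e/t),\qquad0<t\le1,$$

*where $C$ depends only on $d,R,w$.*

*Proof.* **Step 1: energy bound.** Put $e_{fg}(t)=\mathbb E[(f-f_t)(g-g_t)]$. This function is smooth for $t>0$ and tends to zero at $0$. Its increments are inner products of increments of the projections. Hence $|e_{fg}'|^2\le e_{ff}'e_{gg}'$, and $e'_{ff}=-k'\ge0$.

Extend $g$ to a Lipschitz function on $\mathbb R^d$. Then $e_{gg}(t)\le\mathbb E(g(Y)-g(Z_t))^2\le Ct$. Summing over dyadic intervals and using $a<2$, we get

$$\int_0^\tau\frac{e_{gg}'(t)}{V(t)}\,dt\le C\tau^{1-a/2},\qquad\tau\le1.\tag{9}$$

Let $\mathcal A=\int k\,dV$. Then $\mathcal A\ge V(1)k(1)+\int_0^1Ve_{ff}'\,dt$. By Cauchy–Schwarz, (9) and $\operatorname{Var}g\le C$,

$$\mathcal A=\mathbb E[f\Xi]=\mathbb E[fg]=\mathbb E[f_1g_1]+\int_0^1e_{fg}'\,dt\le C\sqrt{\mathcal A}.$$

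Therefore $\mathcal A\le C$. It follows that $k(t)\le C/V(t)$ and $\mathbb E\Xi^2\le V(\infty)\mathcal A\le C$.

**Step 2: a forward martingale.** Define

$$A_\tau=\int_{[0,\tau]}f_t\,V(dt),\qquad\Phi_\tau(z)=\int_{(\tau,\infty)}\mathbb E[f_t\mid Z_\tau=z]\,V(dt),$$

$$M_\tau=\mathbb E[\Xi\mid Y,(B_t)_{t\le\tau}]-g(Y)=A_\tau+\Phi_\tau(Z_\tau)-g(Y).$$

By hypothesis, $\mathbb E[M_\tau\mid Y]=0$.

As a function of $Z_t$, $f_t$ is smooth, is bounded by $\|f\|_\infty$, and has gradient at most $2R\|f\|_\infty/t$. Apply Itô's formula to the heat extension of each $f_t$ and integrate against $V(dt)$. Each stochastic integral has $L^2$ norm at most $\|f\|_\infty$, so the stochastic Fubini theorem gives

$$M_\tau=\int_0^\tau\nabla\Phi_t(Z_t)\cdot dB_t.$$

Thus $m(\tau)=\mathbb EM_\tau^2$ is absolutely continuous, with $m'(\tau)=\mathbb E|\nabla\Phi_\tau(Z_\tau)|^2$ a.e. Also $m(1)\le\mathbb E\Xi^2\le C$.

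**Step 3: the monotonicity formula.** Put

$$U_\tau=V(\tau)f-A_\tau=\int_{[0,\tau]}(f-f_t)\,V(dt).$$

The variable $M_\tau$ is orthogonal to functions of $Y$, and $U_\tau$ is orthogonal to functions of $Z_\tau$. Consequently,

$$\mathbb E[M_\tau A_\tau]=-\mathbb E[M_\tau U_\tau]=-\mathbb E[A_\tau U_\tau]+\mathbb E[gU_\tau].$$

With $Q(\tau)=\mathbb E[A_\tau U_\tau]$, this gives

$$m(\tau)+Q(\tau)=\mathbb E[M_\tau\Phi_\tau(Z_\tau)]+\mathbb E[gU_\tau].\tag{10}$$

We have $\mathbb E[f_{t'}(f-f_t)]=k(t')-k(\max(t,t'))$ and $\mathbb E[g(f-f_t)]=e_{fg}(t)$. Fubini's theorem then gives

$$Q(\tau)=\int_0^\tau V(t)\big(V(\tau)-V(t)\big)e_{ff}'(t)\,dt,\qquad\mathbb E[gU_\tau]=\int_0^\tau\big(V(\tau)-V(t)\big)e_{fg}'(t)\,dt .$$

In particular, $Q$ is nonnegative and nondecreasing. Since $V(\tau)-V(t)\le C\tau^{a/2}$, Young's inequality and (9) give

$$\mathbb E[gU_\tau]\le\tfrac12Q(\tau)+C\tau .$$

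In the other term of (10) we may subtract from $\Phi_\tau(Z_\tau)$ its conditional mean given $Y$. The Gaussian Poincaré inequality, applied conditionally on $Y$, gives

$$\mathbb E[M_\tau\Phi_\tau(Z_\tau)]\le\tfrac12m(\tau)+\tfrac12\tau m'(\tau).$$

Substituting both bounds into (10), we obtain for a.e. $\tau\le1$

$$\Big(\frac{m(\tau)}\tau\Big)'\ge\frac{Q(\tau)}{\tau^2}-\frac C\tau.\tag{11}$$

**Step 4: conclusion.** Integrate (11) over $[\tau,1]$. Since $Q$ is nondecreasing and $m(1)\le C$, we get $Q(\tau)\le C\tau\log(e/\tau)$ for $\tau\le1/2$.

By Assumption A.3 there is $\vartheta\in(0,1)$ such that $V(t)(V(\tau)-V(t))\ge c\tau^a$ for $t\in[\vartheta\tau/2,\vartheta\tau]$. Hence

$$k(\vartheta\tau/2)-k(\vartheta\tau)\le C\tau^{1-a}\log(e/\tau).$$

Sum over dyadic $\tau\le1/2$, and use $k(\vartheta/2)\le C$ and the monotonicity of $k$. ∎

The Hessian of $D$ at a distribution $p$ depends on $p$ but not on $\nu$. This lets us integrate Lemma A.8 along a path.

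**Lemma A.9.** *Estimate (2) holds.*

*Proof.* **Step 1: finite supports.** Let $S=\{y_i\}\subset\mathbb B$ be finite and $p=\sum p_i\delta_{y_i}$. Then

$$\mathrm{KL}(p_s\|\nu_s)=\sum_ip_i\,\mathrm{KL}(q_s(\cdot-y_i)\|\nu_s)-\sum_ip_i\,\mathrm{KL}(q_s(\cdot-y_i)\|p_s),\tag{12}$$

and the last sum lies in $[0,\log|S|]$. Call $S$ admissible if $D(\delta_y)<\infty$ for all $y\in S$. By (12), every finitely supported $p$ in $\mathbb B$ with $D(p)<\infty$ has admissible support.

For admissible $S$, put $J(p)=D(p)+\alpha\sum p_i\log p_i$. The bound $q_s(\cdot-y_i)/p_s\le1/p_i$ justifies differentiation under the integrals in (12). So $J$ is smooth in the interior of the simplex, with positive definite Hessian

$$\partial_i\partial_jJ(p)=\frac{\alpha\,\mathbf 1_{i=j}}{p_i}+\iint\frac{q_s(z-y_i)\,q_s(z-y_j)}{p_s(z)}\,dz\,w(ds).\tag{13}$$

Let $p^*$ minimize $J+\lambda\mathrm{OT}$ on the simplex. It is interior, because the entropy term has inward slope $-\infty$ at the boundary and the other terms are finite and convex. Set $g(y_i)=\partial_iJ(p^*)/\lambda$. Moving mass from $y_i$ to $y_j$ increases $\mathrm{OT}$ by at most $4R|y_i-y_j|$ per unit mass. By the optimality of $p^*$, the function $g$ is therefore $4R$-Lipschitz on $S$.

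For $\theta\in[0,\lambda]$, let $p^\theta$ minimize $J(p)-\theta\sum p_ig(y_i)$. These minimizers are interior, and they are smooth in $\theta$ by the implicit function theorem. Moreover $p^\lambda=p^*$, and $p^0$ minimizes $J$.

Take $Y\sim p^\theta$ and $f(y_i)=\partial_\theta\log p_i^\theta$, so that $\mathbb Ef=0$. Differentiate the condition $\nabla J(p^\theta)=\theta g+\text{const}$. By (13), the result is $\mathbb E[\Xi\mid Y]=g(Y)+\text{const}$, so Lemma A.8 applies. Since $\|\partial_\theta\sqrt{p_s^\theta}\|_{L^2}=\frac12\sqrt{k(s^2)}$, integration in $\theta$ gives

$$H(p_s^\lambda,p_s^0)\le C\lambda(1+s^{1-a})\log(e/s),\tag{14}$$

uniformly in $S$ and $\alpha$.

**Step 2: approximation.** Let $\rho$ be supported in $\mathbb B$ with $D(\rho)<\infty$, and let $\hat\rho^n$ be the empirical measure of $n$ independent samples. Then

$$\mathbb E\,\mathrm{KL}(\hat\rho_s^n\|\nu_s)=\mathrm{KL}(\rho_s\|\nu_s)+\mathbb E\,\mathrm{KL}(\hat\rho_s^n\|\rho_s).$$

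The last term is at most $e^{4R^2/s^2}/n$, by comparison with $\chi^2$. By convexity it is also at most the mutual information of the Gaussian channel with input $\rho$, hence at most $\frac d2\log(1+R^2/s^2)$. This bound is $w$-integrable, so $\mathbb ED(\hat\rho^n)\to D(\rho)$. Also $\mathbb E\,\mathrm{OT}(\hat\rho^n)\to\mathrm{OT}(\rho)$.

Apply this to $\rho^\lambda$, which is supported in $\mathbb B$ by Lemma A.6, and to $\nu$. We obtain finitely supported minimizing sequences for $D+\lambda\mathrm{OT}$ and for $D$. Let $S_n$ be the union of the supports of their $n$-th terms, and choose $\alpha_n\in(0,1]$ with $\alpha_n\log|S_n|\to0$.

The corresponding $p^\lambda$ and $p^0$ from Step 1 are again minimizing sequences for these two functionals. By compactness, lower semicontinuity and uniqueness, they converge weakly to $\rho^\lambda$ and $\nu$. Their noised densities converge pointwise, and Fatou's lemma turns (14) into (2). ∎

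### A.6. From noised distributions to maps

Put $\kappa=1/(d+2)$, and write $\langle\cdot\rangle_A$ for the Lebesgue average over $A$. Part (b) of the next lemma compares points that may be far apart, provided the slopes of a convex function at them are close. This is what permits arbitrary targets.

**Lemma A.10.** *Let $\Omega\subset\mathbb B$ be open and convex. Let $f$ be convex and $R$-Lipschitz on $\mathbb R^d$, and let $v$ be $2R$-Lipschitz. Suppose that $0<\mathcal E\le C$, $\beta\ge0$, $\int_\Omega\beta\le C\mathcal E$, and*

$$|h\cdot\nabla v(x)|\le\beta(x)+\Delta_hf(x)\quad\text{for a.e. }x\in\Omega\text{ and all }h.\tag{15}$$

*(a) With $\bar v=\langle v\rangle_\Omega$, we have $\|v-\bar v\|^2_{L^{2+2\kappa}(\Omega)}\le C\mathcal E$ and $\sup_\Omega|v-\bar v|\le C\mathcal E^\kappa$.*

*(b) For $0<r\le1$ there are $F_1,F_2\ge0$ with*

$$\int_\Omega F_1^2\le Cr\mathcal E,\qquad\int_\Omega F_2\le C\mathcal E\log\Big(2+\frac1{r\mathcal E}\Big)$$

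*and the following property. If $f$ is differentiable at $x,x'\in\Omega$ and $(x-x')\cdot(\nabla f(x)-\nabla f(x'))\le2Rr$, then*

$$|v(x)-v(x')|\le(F_1+F_2)(x)+(F_1+F_2)(x').$$

*Proof of (a).* Integrate (15) along $[x,x']$, with $h$ parallel to the segment and $|h|=\tau$. Using (6) and optimizing in $\tau$ gives $|v(x)-v(x')|^2\le8R\int_{[x,x']}\beta$ for a.e. pair. Averaging over $x'$ in polar coordinates around $x$, we get

$$|v(x)-\bar v|^2\le C\int_\Omega\beta(z)\,|x-z|^{1-d}dz .$$

The kernel is locally in $L^{1+\kappa}$, so Young's convolution inequality gives the first bound.

If $|v(x)-\bar v|=m$, then $|v-\bar v|\ge m/2$ within distance $m/(4R)$ of $x$. By convexity, this part of $\Omega$ has volume at least $cm^d$. So $m^{d+2}\le C\mathcal E$.

*Proof of (b).* Replace $f$ by $f+r|x|^2$. Then (15) persists, and the pairs in question satisfy $(x-x')\cdot(\nabla f(x)-\nabla f(x'))\le\gamma_0:=(2R+8R^2)r$. For $z\in\Omega$ and $\gamma>0$, define the Macbeath-type region

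$$M(z,\gamma)=\{h:\ z\pm h\in\bar\Omega,\ \Delta_hf(z)\le\gamma\}.$$

It is a symmetric convex body, and $\theta M(z,\gamma)\subset M(z,\theta\gamma)$ for $0<\theta\le1$.

In Steps 1 and 2, write $M=M(z,\gamma)$ and subtract from $f$ a supporting affine function at $z$. Then $f(z)=0$, and $0\le f\le\gamma$ on $z+M$.

**Step 1: nearby regions are comparable.** We claim that

$$\tfrac14M\subset M(z',\gamma)\subset3M\qquad\text{for }z'\in z+\tfrac12M.\tag{16}$$

If $h\in\frac12M$, then $z'\pm h\in z+M$, so $\Delta_hf(z')\le2\gamma$. Thus $h/2\in M(z',\gamma)$.

Conversely, let $h\in M(z',\gamma)$. Since $f(z')\le\gamma/2$, we have $f(z'+h)+f(z'-h)\le2\gamma$. The point $z''=3z-2z'$ lies in $z+M$, and $z\pm\frac23h=\frac23(z'\pm h)+\frac13z''$. Hence $\frac23h\in M(z,2\gamma)$, and $h/3\in M$.

**Step 2: oscillation on one region.** Let $A=z+\frac14M$, and let $\|\cdot\|$ be the norm with unit ball $M$. By convexity, $f$ is $4\gamma$-Lipschitz in this norm on $z+\frac34M$. Let $\chi\ge0$ be a $4$-Lipschitz cutoff that equals $1$ on $A$ and vanishes outside $z+\frac12M$. For $\|h\|\le1/4$,

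$$\int_A\Delta_hf\le\int\chi\,\Delta_hf=-\int\big(\chi(\cdot+h)-\chi\big)\big(f(\cdot+h)-f\big)\le16\gamma\|h\|^2|M| .$$

Apply (15) to $\tau h$, where $h\in\frac12M$ and $0<\tau\le\frac12$. Integrating $\nabla v$ along segments in $A$, we get

$$\big\langle|v-\langle v\rangle_A|\big\rangle_A\le\frac1{|A|^2}\int_{M/2}\int_A|h\cdot\nabla v|\,dx\,dh\le C\Big(\frac{\langle\beta\rangle_A}\tau+\tau\gamma\Big).$$

Optimizing in $\tau$ yields

$$\big\langle|v-\langle v\rangle_A|\big\rangle_A\le C\Big(\sqrt{\gamma\langle\beta\rangle_A}+\langle\beta\rangle_A\Big).\tag{17}$$

**Step 3: a chain from the midpoint to $x$.** Put

$$t_j=(7/8)^j,\quad z_j=x+\tfrac{t_j}2(x'-x),\quad\gamma_j=t_j\gamma_0,\quad M_j=M(z_j,\gamma_j),\quad A_j=z_j+\tfrac14M_j .$$

Subtract from $f$ its tangent at $x$. Then $f\ge0=f(x)$ and $f(x')\le\gamma_0$. So $\Delta_{z_j-x}f(z_j)\le f(x+t_j(x'-x))\le\gamma_j$, which means $z_j-x\in M_j$.

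It follows that $z_{j+1}\in z_j+\frac18M_j$. By (16), $\frac7{32}M_j\subset M_{j+1}\subset3M_j$. Hence $A_j\cap A_{j+1}$ contains $z_{j+1}+\frac1{32}M_j$, whose volume is comparable to both $|A_j|$ and $|A_{j+1}|$. So $|\langle v\rangle_{A_j}-\langle v\rangle_{A_{j+1}}|$ is at most a constant times the sum of the bounds (17) for these two regions.

Define functions that do not depend on $x'$:

$$\beta_j(x)=\int_\Omega\frac{\mathbf 1\{x-z\in5M(z,\gamma_j)\}}{|M(z,\gamma_j)|}\,\beta(z)\,dz .$$

By Fubini's theorem, $\int\beta_j\le5^d\int_\Omega\beta\le C\mathcal E$. For $z\in A_j$, (16) gives $x-z\in\frac54M_j\subset5M(z,\gamma_j)$ and $|M(z,\gamma_j)|\le12^d|A_j|$. Therefore $\langle\beta\rangle_{A_j}\le12^d\beta_j(x)$.

Stop at the first index $j_*$ with $t_{j_*}\le r\mathcal E$. Because $\Delta_hf\ge2r|h|^2$, the set $M_{j_*}$ has diameter at most $C\sqrt{r\mathcal E}$. Thus $|v(x)-\langle v\rangle_{A_{j_*}}|\le C\sqrt{r\mathcal E}$. Summing along the chain gives $|v(x)-\langle v\rangle_{A_0}|\le(F_1+F_2)(x)$, where

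$$F_1=C\sqrt{r\mathcal E}+C\sum_{j\le j_*}\sqrt{\gamma_j\beta_j},\qquad F_2=C\sum_{j\le j_*}\beta_j .$$

These functions have the stated norms, since $\sum_j\sqrt{\gamma_j}\le C\sqrt r$ and $j_*+1\le C\log(2+1/(r\mathcal E))$. The chain to $x'$ starts from the same $A_0$, which finishes the proof. ∎

Now let Assumption A.2 hold, and let $\rho$ be any distribution supported in $\operatorname{supp}\nu$. Denote by $(\varphi_i,\psi_i,\Gamma_i,G_i)$ the potentials (4), the gaps and the Brenier maps, with $i=0$ for $\nu$ and $i=1$ for $\rho$. Put $u=\psi_1-\psi_0$ and $v=\varphi_0-\varphi_1$. For $\mu$-a.e. $x$,

$$b(x):=\Gamma_1(x,G_0(x))=u(G_0(x))-v(x)\ge0,$$

$$b'(x):=\Gamma_0(x,G_1(x))=v(x)-u(G_1(x))\ge0.$$

Define

$$\mathcal E=\int u\,d(\nu-\rho)=\int(b+b')\,d\mu\le4R^2 .$$

The inequality $\Gamma_0(x+h,G_1(x))\ge0$ is (7) for $G_1$, $\varphi_0$ and $\beta=b'$, and it holds for all $h$. By Lemma A.5,

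$$\|G_1-G_0\|^2_{L^1(\mu)}\le C\mathcal E.\tag{18}$$

It remains to bound $\mathcal E$, and we may assume $\mathcal E>0$.

**Lemma A.11.** *There is a number $c_0$ with $\|u-c_0\|^2_{L^{2+2\kappa}(\nu)}\le C\mathcal E$ and $|u-c_0|\le C\mathcal E^\kappa$ on $\operatorname{supp}\nu$. For $Y\sim\nu$, $0<s\le1$ and $0<\eta<1/3$,*

$$\mathbb E\operatorname{Var}\big(u(Y)\mid Y+s\varepsilon\big)\le C_\eta\, s^{1-2\eta}\mathcal E.\tag{19}$$

*Proof.* Let $(Y,Y')$ be a coupling of $\nu$ with itself, let $U=|u(Y)-u(Y')|$, and let $0<r\le1$. Along with the bounds on $u-c_0$, we show that on $\{|Y-Y'|\le r\}$ we have $U\le U_1+U_2$, where $U_1,U_2\ge0$ and

$$\mathbb EU_1^2\le Cr\mathcal E,\qquad\mathbb EU_2\le C\mathcal E\log\big(2+1/(r\mathcal E)\big).\tag{20}$$

*Suppose that Assumption A.2 holds for $\nu$.* Put $\beta(y)=\Gamma_1(\nabla\psi_0(y),y)$. Since $\nu$ has a density, $\nabla\psi_0(G_0(x))=x$ for $\mu$-a.e. $x$. So $\int\beta\,d\nu=\int b\,d\mu\le\mathcal E$.

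Also $\nabla\psi_0(y)\in\operatorname{supp}\mu$ a.e., so $\Gamma_1(\nabla\psi_0(y),y+h)\ge0$ for all $h$. As in (8), this gives $|h\cdot\nabla u|\le\beta+\Delta_h\psi_1$. Lemma A.10, applied to $u$ with $f=\psi_1$, gives the bounds on $u-c_0$ and (20).

*Suppose that Assumption A.2 holds for $\mu$.* By (8), Lemma A.10 applies to $v$ with $f=\varphi_0$ and $\beta=b'$. Take $c_0=\bar v$. By (4), $\inf_\Omega v\le u\le\sup_\Omega v$. Hence $|u-c_0|\le C\mathcal E^\kappa$ and $b\le C\mathcal E^\kappa$. It follows that $\int b^{2+2\kappa}d\mu\le C\mathcal E^{1+\kappa}$. Since $u\circ G_0=v+b$, the $L^{2+2\kappa}$ bound follows.

By gluing, write $Y=G_0(X)$ and $Y'=G_0(X')$ with $X,X'\sim\mu$. If $|Y-Y'|\le r$, then $(X-X')\cdot(Y-Y')\le2Rr$. Lemma A.10(b) gives (20), after adding $b(X)+b(X')$ to $U_2$.

*Conclusion in both cases.* On $\{|Y-Y'|\le r\}$ we also have $U\le Cm$, where $m=\min(r,\mathcal E^\kappa)$. Distinguishing $U_2\le U_1$ from $U_2>U_1$ gives $U^2\le4U_1^2+CmU_2$ there. Since $r\mathcal E\ge m^{1+1/\kappa}$,

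$$\mathbb E[U^2;\,|Y-Y'|\le r]\le C\mathcal E\big(r+m\log(e/m)\big)\le C\mathcal E\,r\log(e/r).$$

Now let $Y'$ be a conditionally independent copy of $Y$ given $Y+s\varepsilon$, and take $r=s^{1-\eta}$. The left side of (19) equals $\frac12\mathbb EU^2$. The probability

$$P=\mathbb P(|Y-Y'|>r)\le2\,\mathbb P(|\varepsilon|>s^{-\eta}/2)$$

decays faster than any power of $s$. By Hölder's inequality, this event contributes at most $C\mathcal EP^{\kappa/(1+\kappa)}\le C_\eta s\mathcal E$ to $\mathbb EU^2$. Adding the two contributions proves (19). ∎

**Lemma A.12.** *Put $H_k=H(\rho_{s_k},\nu_{s_k})$. For $n\ge0$ and $0<\eta<1/3$,*

$$\mathcal E\le C_\eta\Big(s_n^{1-3\eta}+\sum_{k=0}^ns_k^{1-3\eta}H_k^2\Big).$$

*Proof.* Truncate $u$ to the interval $I$ between its minimum and maximum on $\operatorname{supp}\nu$. This preserves its Lipschitz constant and its values on the supports of $\nu$ and $\rho$. By Lemma A.11, $|I|\le C\mathcal E^\kappa$.

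Let $Y\sim\nu$, $Z_k=Y+B_{s_k^2}$ and $r_k=s_k^{1-\eta}$. Define $m_k(z)\in I$ as the point of $[u(z)-2Rr_k,\,u(z)+2Rr_k]$ closest to $\mathbb E[u(Y)\mid Z_k=z]$. We claim that

$$\mathbb E\big(m_k(Z_k)-u(Y)\big)^2\le Cs_k^{1-2\eta}\mathcal E.\tag{21}$$

If $2Rr_k\ge|I|$, then $m_k$ is the conditional mean and (19) applies. Otherwise $s_k\le C\mathcal E^\kappa$. On $\{|Z_k-Y|\le r_k\}$ the clipping interval contains $u(Y)$, so clipping does not increase the error. The complementary event has probability at most $Cs_k^{1+1/\kappa}\le Cs_k\mathcal E$, and the error there is bounded. This proves (21).

Put $\xi_0=m_0-c_0$, and $\xi_k=m_k-m_{k-1}*q_{\sqrt3s_k}$ for $k\ge1$. The clipping and the Lipschitz bound on $u$ give $\|\xi_k\|_\infty\le Cr_k$. For $k\ge1$,

$$\xi_k(Z_k)=\mathbb E[m_k(Z_k)-m_{k-1}(Z_{k-1})\mid Z_k].$$

So (21), together with Lemma A.11 for $k=0$, gives $\|\xi_k\|^2_{L^2(\nu_{s_k})}\le Cs_k^{1-2\eta}\mathcal E$. Telescoping yields

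$$\sum_{k=0}^n\int\xi_k\,d(\nu_{s_k}-\rho_{s_k})=\int m_n\,d(\nu_{s_n}-\rho_{s_n})\ge\mathcal E-Cr_n .$$

For densities $p,p'$ we have $p-p'=2\sqrt p\,(\sqrt p-\sqrt{p'})-(\sqrt p-\sqrt{p'})^2$. Applying this to each term,

$$\mathcal E\le Cr_n+C\sqrt{\mathcal E}\sum_{k\le n}s_k^{1/2-\eta}H_k+C\sum_{k\le n}r_kH_k^2 .$$

By Cauchy–Schwarz, $\big(\sum s_k^{1/2-\eta}H_k\big)^2\le C_\eta\sum s_k^{1-3\eta}H_k^2$. Young's inequality completes the proof. ∎

For $a<2$, Lemma A.6 allows the choice $\rho=\rho^\lambda$. Lemma A.12 and (18) then give (3), after renaming $\eta$.

### A.7. Lower bounds

*Proof of Theorem A.4, part 3.* Suppose that $G^*$ is not a nearest-point projection. The image of $\mu$ under such a projection is then a distribution on $\operatorname{supp}\nu$ whose $\mathrm{OT}$ value is below $\mathrm{OT}(\nu)$. Distributions with bounded density relative to $\nu$ are weakly dense among distributions on $\operatorname{supp}\nu$. So one of them, $\nu'$, has $\mathrm{OT}(\nu')<\mathrm{OT}(\nu)$.

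Compare $\rho^\lambda$ with $(1-\theta)\nu+\theta\nu'$. By data processing, this mixture has $D\le W(\infty)\theta^2\chi^2(\nu'\|\nu)$. By the convexity of $\mathrm{OT}$,

$$\lambda\,\mathcal C(G^\lambda)\le C\theta^2+\lambda\big(\mathcal C(G^*)-c\theta\big).$$

Taking $\theta$ to be a small multiple of $\lambda$ gives $\mathcal C(G^*)-\mathcal C(G^\lambda)\ge c'\lambda$. By convexity of the square, this difference is at most $4R\,\mathrm{Err}(\lambda)$.

In the exceptional case, $\nu$ minimizes both $D$ and $\mathrm{OT}$ among distributions on $\operatorname{supp}\nu$. For $a\le2$, Lemma A.6 then gives $\rho^\lambda=\nu$. ∎

*Proof of Theorem A.4, part 4.* We construct two targets whose OT maps are far apart and whose RDMD generators are close.

**Step 1: the targets.** Fix an integer $n>2a$. The probability vectors

$$p_j^\pm=2^{-n}\binom nj\Big(1\pm\frac{(-1)^j}3\Big),\qquad0\le j\le n,$$

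have equal moments of all orders below $n$, and their ratios lie in $[1/2,2]$. Transport the uniform distribution of $(\xi,x_2)\in(-1,1)^2$ to

$$\tfrac14\delta_{(-1,0)}+\tfrac14\delta_{(1,0)}+\tfrac12\sum_jp_j^\pm\,\delta_{(0,\,j/(8n))}.$$

The Brenier potential is a maximum of affine functions, and it is even in $\xi$ by uniqueness. Up to a constant it equals $\max(|\xi|,h^\pm(x_2))$, where $h^\pm$ is convex with slopes in $[0,1/8]$. The set $\{|\xi|<h^\pm(x_2)\}$ has probability $1/2$. Hence $h^\pm$ takes the value $1/2$, and $1/4\le h^\pm\le3/4$ on $[-1,1]$. Also $h^+\ne h^-$ there, because the two targets differ.

Let $N$ be odd and $\ell=N^{-2}$. On the slab where $\xi=Nx_1-2i\in[-1,1]$, with $i$ an integer and $|i|\le(N-1)/2$, define

$$\varphi^\pm(x)=\ell\,\big[\max(|\xi|,h^\pm(x_2))+2i\xi+2i^2\big].$$

Near the common boundary of two slabs, both formulas give the same affine function. So $\varphi^\pm$ is convex on the cube, and $\nabla\varphi^\pm$ is the Brenier map to $\nu^\pm=(\nabla\varphi^\pm)_\#\mu$.

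These finitely supported targets lie in $\{|y_1|\le1,\ 0\le y_2\le\ell,\ y_3=\dots=y_d=0\}$. On each line $y_1=\text{const}$, they have equal moments in $y_2$ of all orders below $n$.

The first coordinates of $\nabla\varphi^+$ and $\nabla\varphi^-$ differ by $1/N$ on a set of measure $\frac12\int_{-1}^1|h^+-h^-|$. So there are a closed cube $E\subset(-1,1)^d$ and $c_1>0$, both independent of $N$, with

$$\int_E|\nabla\varphi^+-\nabla\varphi^-|\,d\mu\ge c_1\sqrt\ell.\tag{22}$$

**Step 2: the objectives are close.** Let $\mathcal L^\pm$, $G^\pm$ and $\rho^\pm$ be the objectives, minimizers and outputs for the two targets. Put $r=\lambda^{1/(a-1)}$, so that $r^a=\lambda r$. Write $\ell=\theta r$ and assume $\theta\le1$. With $F_s=\log(\nu_s^+/\nu_s^-)$, define

$$\Lambda=\max_\pm\iint|F_s|\,d\rho_s^\pm\,w(ds).$$

Then $|\mathcal L^+-\mathcal L^-|\le\Lambda$ at both $G^+$ and $G^-$. We claim that

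$$\Lambda\le C\theta^\gamma r^a\quad\text{for some }\gamma=\gamma(a)>1.\tag{23}$$

We always have $|F_s|\le\log2$. Put $\zeta=(\ell/s)(1+|z_2|/s)$. For $y_2=\ell t$, the kernel $q_s(z-y)$ depends on $t\in[0,1]$ through the factor $\exp(z_2\ell t/s^2-\ell^2t^2/(2s^2))$. If $\zeta\le1$, this factor is bounded above and below, and its $n$-th derivative in $t$ is $O(\zeta^n)$. Taylor's formula and the matching moments therefore give

$$|F_s(z)|\le C\min(1,\zeta^n).$$

Since $n>2a$, we also have $\int\min(1,(\ell/s)^{n/2})\,w(ds)\le C\ell^a$.

If $a\le2$, Lemma A.6 confines $\rho^\pm$ to $\{|y_2|\le\ell\}$. Then $\int|F_s|\,d\rho^\pm_s\le C\min(1,(\ell/s)^n)$, and (23) holds with $\gamma=a$.

Now let $a>2$ and $s\ge\ell$. Put $\Psi(z)=(z_2/s)^2\,\mathbf 1\{|z_2|/s>\sqrt{s/\ell}\}$. Then

$$|F_s|\le C(\ell/s)^{n/2}+C(\ell/s)^2\Psi.$$

Under $\nu_s^\pm$ we have $|z_2|/s\le1+|\varepsilon_2|$, so Gaussian tails give $\log\int e^{\Psi/8}d\nu_s^\pm\le C(\ell/s)^{n/2}$. By the Donsker–Varadhan inequality,

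$$\int|F_s|\,d\rho_s^\pm\le C(\ell/s)^{n/2}+C(\ell/s)^2\,\mathrm{KL}(\rho_s^\pm\|\nu_s^\pm).$$

For $a>2$ we have $\Sigma_k^2\le Cs_k^{2-a}$, hence $\delta(\lambda)\le Cr$. By Lemma A.7, the DMD loss of $\rho^\pm$ for its own target is at most $Cr^a$. Use the bound $\log2$ for $s\le\bar s:=\theta^{2/(a+2)}r$, and the last display for $s>\bar s\ge\ell$. This gives

$$\Lambda\le C\big(\bar s^{\,a}+\ell^a+(\ell/\bar s)^2r^a\big)\le C\theta^{2a/(a+2)}r^a .$$

Since $2a/(a+2)>1$, (23) follows.

**Step 3: the generators are close.** We have $\mathcal L^+(G^-)\le\mathcal L^+(G^+)+2\Lambda$. Compare $G^+$ with the Brenier map $\nabla\varphi$ to $\bar\rho=(\rho^++\rho^-)/2$. By the optimality of $G^+$ and the convexity of the DMD loss,

$$\tfrac12\big(\mathcal C(G^+)+\mathcal C(G^-)\big)-\mathrm{OT}(\bar\rho)\le\Lambda/\lambda .$$

The left side equals $\int(\beta^++\beta^-)\,d\mu$, where $\beta^\pm(x)=\varphi(x)+\varphi^*(G^\pm(x))-x\cdot G^\pm(x)\ge0$. These gaps satisfy (7).

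Since $\mathcal C(G^\pm)\le\mathrm{OT}(\nu^\pm)\le C$, we have $\|\nabla\varphi\|_{L^2(\mu)}\le C$. The convex function $\varphi$ is therefore $C$-Lipschitz on a fixed cube slightly larger than $E$. Extend it from that cube to a convex $C$-Lipschitz function on $\mathbb R^d$. Lemma A.5 and (23) give

$$\int_E|G^+-G^-|\,d\mu\le C\sqrt{\theta^\gamma r}=C\theta^{(\gamma-1)/2}\sqrt\ell .$$

Fix $\theta_0\in(0,1]$ so that the right side is at most $c_1\sqrt\ell/2$ for $\theta\le\theta_0$. Let $N$ be the least odd integer with $N^{-2}\le\theta_0r$. By (22), the errors for the two targets sum to at least $c_1\sqrt\ell/2\ge c\sqrt r$. One of them is therefore at least $\frac c2\lambda^{1/(2a-2)}$. ∎

### A.8. Finish of the proof

*Proof of Theorem A.4.* Part 1 follows from Lemmas A.6 and A.7. Parts 3 and 4 were proved in Section A.7. It remains to prove part 2.

For $a>2$ we have $\Sigma_n^2\le Cs_n^{2-a}$, and the choice $s_n\asymp\lambda^{1/(a-1)}$ gives $\delta(\lambda)\le C\lambda^{1/(a-1)}$. For $a=2$ we have $\Sigma_n\le C(n+1)$, so $\delta(\lambda)\le C\lambda\log^2(e/\lambda)$. In both cases part 1 gives (1).

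For $a<2$, substitute (2) into (3):

$$\mathrm{Err}(\lambda)^2\le C_\eta\Big(s_n^{1-\eta}+\lambda^2\sum_{k=0}^n(k+1)^2\big(s_k^{1-\eta}+s_k^{3-2a-\eta}\big)\Big).$$

If $a<3/2$, fix $\eta<\min(1,3-2a)$ and let $n\to\infty$. The series converges, so $\mathrm{Err}(\lambda)\le C\lambda$.

If $3/2\le a<2$, take $s_n\asymp\lambda^{1/(a-1)}$. The right side is then at most $C_\eta\lambda^{(1-\eta)/(a-1)}\log^2(e/\lambda)$. Since $\eta$ is arbitrary, (1) follows. ∎
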